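# Optimal regret in sublinear time for online learning with Gaussian kernels in logarithmic dimension, and a conditional barrier beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel gradient descent attains the optimal regret $O(\sqrt T)$, but spends time linear in the horizon $T$ on each round. We ask whether this time is necessary, for convex Lipschitz losses and the unit-width Gaussian kernel on a $d$-dimensional cube of constant side. If $d\le C\log T$ for any constant $C$, we obtain regret $O(\sqrt T)$ in amortized time $T^{1-\Omega(1)}$ per round, with no assumption on the Gram matrix. If $d/\log T\to\infty$, we show that any such learner would refute an unproved hypothesis on nearest neighbor search among random points. If instances are revealed in blocks of $b\le T^{0.16}$ and $d=T^{o(1)}$, time $T^{1+\epsilon}/b$ per round suffices for every $\epsilon>0$. In superlogarithmic dimension, this exponent is optimal under the same hypothesis.

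*Keywords:* Online learning; Kernel methods; Regret; Randomized data structures; Lower bounds

## 1. Introduction

In online learning with kernels, the learner receives an instance $\mathbf x_t$, predicts $\hat y_t$, and is charged a convex loss $\ell_t(\hat y_t)$. Its regret against a ball $\mathcal F$ of the reproducing kernel Hilbert space (RKHS) is

$$R_T=\sum_{t=1}^T\ell_t(\hat y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell_t(f(\mathbf x_t)).$$

Gradient descent achieves the optimal order $\sqrt T$ (Kivinen, Smola, & Williamson, 2004; Zinkevich, 2003). However, its prediction is a sum over all earlier instances, so a round takes time proportional to $T$. This is known as the curse of kernelization.

The usual remedy is to keep only $B$ support vectors (Dekel, Shalev-Shwartz, & Singer, 2008; Orabona, Keshet, & Caputo, 2009). He and Kwok (2014) proposed replacing the iterate by a cheaper unbiased estimate. Their algorithm OLRU has expected regret $O(T^{(1+\gamma)/2})$ with $O(T^{1-\gamma})$ support vectors. For their algorithm OLRD they state regret $O(\sqrt T)$ at cost $O(\sqrt T)$ per round. The latter cannot hold in the worst case, since a budget $B$ forces regret of order $T/\sqrt B$ (Li & Liao, 2022; see Section 4.1).

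This obstruction concerns memory. A learner may store a great deal and consult little of it in each round. It thus remains to decide whether optimal regret is compatible with sublinear *time*. We study this question for the Gaussian kernel on a cube of constant side, and obtain three results.

- For $d\le C\log T$ with any constant $C$, regret $O(\sqrt T)$ is attainable in amortized time $O(T^{1-c'})$ per round, where $c'>0$ depends only on $C$ and the cube (Theorem 2). The adversary may be adaptive. For $d\ge6\log T$, the Gram matrix can be essentially the identity, and budget, Nyström and random Fourier methods all need nearly linear time.
- For $d/\log T\to\infty$, a polynomial improvement on OLRU by any algorithm gives a data structure for planted nearest neighbors whose query exponent stays below one as the correlation vanishes (Theorem 4). Under the hypothesis that no such structure exists, $\log T$ is the threshold dimension, and OLRU has the optimal time exponent above it.
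- If the learner sees $b\le T^{0.16}$ instances at once and $d=T^{o(1)}$, the time drops to $T^{1+\epsilon}/b$ (Theorem 3). This matches the conditional lower bound.

The algorithms use fast matrix multiplication and superlinear memory. The results are asymptotic, and we make no claim about practical speed.

Section 2 reduces learning to the approximate evaluation of a fixed kernel expansion. Section 3 constructs an estimator for this task and implements it in two ways. Section 4 proves the lower bounds, Section 5 reviews earlier work, and Section 6 concludes.

## 2. Basic algorithm with inexact predictions

Let $\kappa(\mathbf x,\mathbf x')=e^{-\|\mathbf x-\mathbf x'\|^2/2}$ and $\phi(\mathbf x)=\kappa(\mathbf x,\cdot)$. Instances lie in $[-\Delta,\Delta]^d$, where $\Delta\ge1$ is a constant. We take $\mathcal F$ to be the unit ball and the losses to be convex and 1-Lipschitz. For radius $U$ and Lipschitz constant $G$, rescaling multiplies the regret by $UG$.

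Logarithms are binary, $T$ is large, and $d\le T$. The notation $\tilde O$ hides factors polynomial in $d$ and $\log T$. Matrix norms are spectral unless marked otherwise.

Time is measured on a random access machine with $O(\log T)$-bit words. *Time per round* means total time divided by $T$. Coordinates of instances have $O(\log T)$ bits, so the instance space $\mathcal X$ satisfies $\log|\mathcal X|=O(d\log T)$. Subgradients are available in time $\tilde O(1)$. Rounding them and the stepsize to $O(\log T)$ bits changes our regret bounds by $O(1)$, which we ignore.

With *block length* $b$, the instances of $b$ consecutive rounds are revealed together. Each loss is still revealed only after the corresponding prediction. The standard protocol is $b=1$.

Let $\mathsf M(r,b)$ be the time to multiply $r\times r$ and $r\times b$ matrices of $O(\log r)$-bit integers. Vassilevska Williams, Xu, Xu, and Zhou (2024) show that, for every $\epsilon>0$,

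$$\mathsf M(r,b)=O(r^{2+\epsilon})\ \text{ if } b\le r^{0.32},\qquad \mathsf M(r,r)=O(r^{\omega+\epsilon})\ \text{ with }\omega<2.372.\tag{1}$$

Algorithm 1 is gradient descent with approximate predictions. It tracks an upper bound $\nu_t$ on $\|f_t\|^2$ and restarts when this bound becomes large.

> **Algorithm 1.** Kernel gradient descent with inexact predictions.
>
> **Initialize:** $\eta=T^{-1/2}$, $f_1=0$, $\nu_1=0$.
>
> **For** $t=1,\dots,T$:
> 1. Predict an estimate $\hat y_t$ of $f_t(\mathbf x_t)$, and obtain $g_t\in\partial\ell_t(\hat y_t)$.
> 2. Set $f_{t+\frac12}=f_t-\eta g_t\phi(\mathbf x_t)$ and $\nu_{t+\frac12}=\nu_t-2\eta g_t\hat y_t+3\eta^2$.
> 3. If $\nu_{t+\frac12}\le4$, set $(f_{t+1},\nu_{t+1})=(f_{t+\frac12},\nu_{t+\frac12})$. Otherwise set $(f_{t+1},\nu_{t+1})=(0,0)$.

**Theorem 1.** *If $|\hat y_s-f_s(\mathbf x_s)|\le\eta$ for all $s<t$, then $\|f_t\|\le2$. If this holds in all $T$ rounds, then $R_T\le2\sqrt T$.*

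**Proof.** If $\|f_t\|^2\le\nu_t$ and round $t$ is accurate, then

$$\|f_{t+\frac12}\|^2=\|f_t\|^2-2\eta g_tf_t(\mathbf x_t)+\eta^2g_t^2\le\nu_{t+\frac12}.$$

The first claim follows by induction.

For $f\in\mathcal F$, let $\Psi_t=\nu_t-2\langle f_t,f\rangle+\|f\|^2$, which is at least $\|f_t-f\|^2$. Step 2 gives

$$\Psi_{t+\frac12}=\Psi_t-2\eta g_t(\hat y_t-f(\mathbf x_t))+3\eta^2.$$

A restart does not increase $\Psi$, because $\nu-2\sqrt\nu>0$ for $\nu>4$. Summing yields $\sum_tg_t(\hat y_t-f(\mathbf x_t))\le\frac1{2\eta}+\frac{3\eta T}2=2\sqrt T$, and convexity completes the proof. □

A *$(P,\tau)$-evaluator* receives an expansion $h=\sum_{i=1}^n\alpha_i\phi(\mathbf x_i)$ with $2\le P\le n\le T$ and $|\alpha_i|\le1$. In time $n\tau$, it builds a random function $\hat h$ whose values on any $b$ instances can be computed in time $b\tau$. Whenever $\|h\|\le4$, it must satisfy

$$\Pr\Big(|\hat h(\mathbf x)-h(\mathbf x)|>\frac{\eta}{2\log T}\Big)\le\frac14\qquad\text{for every }\mathbf x\in\mathcal X.\tag{2}$$

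**Lemma 1.** *A $(P,\tau)$-evaluator yields a learner with time $\tilde O(\tau+P+b)$ per round. Against any adaptive adversary, it has $R_T\le2\sqrt T$ with probability at least $1-1/T$, and $\mathbf E[R_T]=O(\sqrt T)$.*

**Proof.** We use the logarithmic method of Bentley and Saxe (1980). New terms $-\eta g_t\phi(\mathbf x_t)$ enter a buffer. At the end of a block, a buffer with at least $P$ terms becomes a group of level 0. While two groups have the same level, they are merged into a group of the next level. We then build $K=\lceil8\ln(T^2|\mathcal X|)\rceil$ independent copies of the evaluator for the resulting group. A restart deletes the buffer and all groups.

There are at most $\log T$ groups, and each term takes part in at most $\log T$ rebuilds. When a block arrives, each group is evaluated on it by the median of its $K$ copies. The buffer is evaluated directly, to within $\eta/2$. We predict the sum, clipped to $[-3,3]$. This gives the stated time.

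Each group equals $f_{t_2}-f_{t_1}$ for two earlier iterates. If all previous predictions were accurate, its norm is at most 4 by Theorem 1. The group is fixed before its copies are drawn. By Hoeffding's inequality, its median is therefore within $\eta/(2\log T)$ on all of $\mathcal X$, except with probability $|\mathcal X|e^{-K/8}\le T^{-2}$.

There are at most $T$ rebuilds. Thus, with probability at least $1-1/T$, all predictions are accurate and clipping is inactive. Otherwise the regret is at most $4T$. □

## 3. Randomized strategies for evaluating an expansion

With $s$ random Fourier features, $h(\mathbf x)$ is estimated with variance $O(1/s)$, so (2) calls for about $T$ features. We reduce the variance to order $1/(rs)$ by treating $r$ directions exactly and sampling only the remainder.

The Gaussian kernel has the feature map

$$\Phi(\mathbf v)=\Big(e^{-\|\mathbf v\|^2/2}\,\mathbf v^{\mathbf a}/\sqrt{\mathbf a!}\Big)_{\mathbf a},$$

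indexed by multi-indices $\mathbf a$. Split $\mathbf x$ into $L=\tilde O(1)$ segments $\mathbf x^1,\dots,\mathbf x^L$ of $m$ coordinates, padding with zeros if needed. On a segment, let $\varphi$ consist of the coordinates of $\Phi$ with

$$|\mathbf a|\le p:=\lceil2m\Delta^2+\log(LT^4)\rceil.$$

Then $\varphi$ has $q=\binom{m+p}m$ coordinates, and $\|\varphi\|\le1$.

The omitted squared norm is the probability that a Poisson variable of mean $\|\mathbf v\|^2$ exceeds $p$. This is at most $e^{m\Delta^2}2^{-p}$. By Cauchy–Schwarz,

$$|\langle\varphi(\mathbf v),\varphi(\mathbf v')\rangle-\kappa(\mathbf v,\mathbf v')|\le\frac1{LT^4}.\tag{3}$$

Write $\varphi_{\le j}(\mathbf x)=\bigotimes_{i\le j}\varphi(\mathbf x^i)$ and $\varphi_{>j}(\mathbf x)=\bigotimes_{i>j}\varphi(\mathbf x^i)$. Let $\kappa_{>j}$ be the Gaussian kernel on the segments after the $j$th, with $\kappa_{>L}=1$. By (3), it differs from $\langle\varphi_{>j},\varphi_{>j}\rangle$ by at most $T^{-4}$.

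The directions to be treated exactly are found with random test vectors.

**Lemma 2.** *For $J\le L$, there is a random vector $\boldsymbol\xi\in(\mathbb R^q)^{\otimes J}$ whose inner product with a product vector takes $O(qL^3)$ operations, and which has the following property. For any fixed matrix $\mathbf F$ and independent copies $\boldsymbol\xi_1,\dots,\boldsymbol\xi_r$, there is a random variable $Z$ with $\mathbf E[Z^2]\le16\|\mathbf F\|_F^2/r$ such that*

$$\|\mathbf F^\top\mathbf e\|\le3Z+\frac3r\sum_{k=1}^r|\mathbf e^\top\mathbf F\boldsymbol\xi_k|\qquad\text{for all }\|\mathbf e\|\le1.\tag{4}$$

**Proof.** Let $w=2L$, and let $\mathbf S_1,\dots,\mathbf S_J$ be $w\times qw$ matrices with independent uniform entries $\pm w^{-1/2}$. Define the linear form $\langle\boldsymbol\xi,\mathbf v\rangle$ as follows. Tensor $\mathbf v$ with a fixed unit vector of $\mathbb R^w$. Apply $\mathbf S_J,\dots,\mathbf S_1$ in turn, each to the last two tensor factors. Finally, take the inner product with a uniform sign vector in $\mathbb R^w$. On product vectors this has the stated cost.

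For fixed $\mathbf y$, we have $\mathbf E\|\mathbf S_i\mathbf y\|^2=\|\mathbf y\|^2$ and $\mathbf E\|\mathbf S_i\mathbf y\|^4\le(1+2/w)\|\mathbf y\|^4$. By Minkowski's inequality, the same holds for $\mathbf I\otimes\mathbf S_i$. Hence

$$\mathbf E\langle\boldsymbol\xi,\mathbf v\rangle^2=\|\mathbf v\|^2,\qquad\mathbf E\langle\boldsymbol\xi,\mathbf v\rangle^4\le3(1+1/L)^L\|\mathbf v\|^4\le9\|\mathbf v\|^4.$$

Hölder's inequality now gives $\mathbf E|\langle\boldsymbol\xi,\mathbf v\rangle|\ge\|\mathbf v\|/3$. So (4) holds with

$$Z=\sup_{\|\mathbf e\|\le1}\Big|\,\mathbf E|\mathbf e^\top\mathbf F\boldsymbol\xi|-\frac1r\sum_k|\mathbf e^\top\mathbf F\boldsymbol\xi_k|\,\Big|.$$

Symmetrization introduces independent signs $\sigma_k$, and the contraction principle removes the inner absolute values. Each step costs a factor 2 in the $L_2$ norm (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Thus

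$$\mathbf E[Z^2]\le\frac{16}{r^2}\,\mathbf E\Big\|\sum_k\sigma_k\mathbf F\boldsymbol\xi_k\Big\|^2=\frac{16}r\|\mathbf F\|_F^2.\qquad\square$$

We need two further tools. First, given a matrix $\mathbf Y$ with $\|\mathbf Y\|\le V=2^{\tilde O(1)}$, we can compute $\mathbf Q$ of the same shape with

$$\|\mathbf Q\|\le1,\qquad\|(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf Y\|\le1/T,\tag{5}$$

using $\tilde O(1)$ matrix products. Start from $\mathbf Y/V$ and repeat the Newton–Schulz step $\mathbf Q\leftarrow\mathbf Q(3\mathbf I-\mathbf Q^\top\mathbf Q)/2$. This preserves singular vectors and keeps singular values in $[0,1]$. It multiplies a singular value $\sigma\le\frac12$ by at least $\frac{11}8$, and for $\sigma\ge\frac12$ it multiplies $1-\sigma$ by at most $\frac58$. After $O(\log(VT))$ steps, every singular value of $\mathbf Y$ above $1/T$ corresponds to one with $1-\sigma^2\le1/(VT)$. This gives (5).

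Second, a *Fourier feature for $\kappa_{>j}$* is $z(\mathbf x)=\sqrt2\cos(\boldsymbol\theta^\top\mathbf x^{>j}+\theta_0)$, where $\boldsymbol\theta$ is standard Gaussian and $\theta_0$ is uniform on $[0,2\pi]$. It satisfies $\mathbf E[z(\mathbf x)z(\mathbf x')]=\kappa_{>j}(\mathbf x,\mathbf x')$ and $z^2\le2$ (Rahimi & Recht, 2007).

Algorithm 2 passes over the segments and defines the maps

$$\boldsymbol\psi_0=1,\qquad\mathbf u_j(\mathbf x)=\boldsymbol\psi_{j-1}(\mathbf x)\otimes\varphi(\mathbf x^j),\qquad\boldsymbol\psi_j(\mathbf x)=\mathbf Q_j^\top\mathbf u_j(\mathbf x)\in\mathbb R^{r_j}.$$

All of these vectors have norm at most 1. We put $r_0=1$.

> **Algorithm 2.** Compression of $h=\sum_i\alpha_i\phi(\mathbf x_i)$.
>
> **Input:** ranks $r_j\le T^2$ and sample sizes $s_j$, for $1\le j<L$.
>
> **For** $j=1,\dots,L-1$:
> 1. Draw $\boldsymbol\xi_1,\dots,\boldsymbol\xi_{r_j}$ as in Lemma 2. Let $\mathbf Y_j$ have the columns $\sum_i\alpha_i\langle\boldsymbol\xi_k,\varphi_{>j}(\mathbf x_i)\rangle\,\mathbf u_j(\mathbf x_i)$.
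> 2. Compute $\mathbf Q_j$ from $\mathbf Y_j$ as in (5), and let $\mathbf D_j=\mathbf I-\mathbf Q_j\mathbf Q_j^\top$.
> 3. Draw Fourier features $z_{j1},\dots,z_{js_j}$ for $\kappa_{>j}$. Set $\mathbf w_{jk}=\sum_i\alpha_iz_{jk}(\mathbf x_i)\,\mathbf D_j\mathbf u_j(\mathbf x_i)$.
>
> **Finally,** set $\mathbf w_L=\sum_i\alpha_i\mathbf u_L(\mathbf x_i)$.

We also allow the query to be randomized. Let $\hat\varphi_{jk}$ be random maps, independent of each other and of Algorithm 2, with

$$\mathbf E[\hat\varphi_{jk}(\mathbf v)]=\varphi(\mathbf v),\qquad\|\hat\varphi_{jk}(\mathbf v)\|\le\Lambda.\tag{6}$$

The estimator is

$$\hat h(\mathbf x)=\langle\mathbf w_L,\mathbf u_L(\mathbf x)\rangle+\sum_{j<L}\frac1{s_j}\sum_{k=1}^{s_j}z_{jk}(\mathbf x)\,\big\langle\mathbf w_{jk},\,\boldsymbol\psi_{j-1}(\mathbf x)\otimes\hat\varphi_{jk}(\mathbf x^j)\big\rangle.\tag{7}$$

**Proposition 1.** *If $n\le T$, $|\alpha_i|\le1$ and $\|h\|\le4$, then for every $\mathbf x\in\mathcal X$,*

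$$\mathbf E[(\hat h(\mathbf x)-h(\mathbf x))^2]\le T^{-6}+O\Big(\Lambda^2\sum_{j<L}\frac1{r_js_j}\Big).$$

**Proof.** Condition on all test vectors, which fixes every $\mathbf Q_j$. Put $\mathbf D_L=\mathbf I$ and $\boldsymbol\psi_L=0$. The conditional mean of (7) is

$$\sum_i\alpha_i\sum_{j=1}^L\langle\mathbf u_j(\mathbf x),\mathbf D_j\mathbf u_j(\mathbf x_i)\rangle\,\kappa_{>j}(\mathbf x,\mathbf x_i).$$

Fix $i$ and let $H_j=\langle\boldsymbol\psi_j(\mathbf x),\boldsymbol\psi_j(\mathbf x_i)\rangle$. The inner product above equals $H_{j-1}\langle\varphi(\mathbf x^j),\varphi(\mathbf x_i^j)\rangle-H_j$. By (3), the $j$th summand is within $1/(LT^4)$ of $H_{j-1}\kappa_{>j-1}-H_j\kappa_{>j}$. These differences telescope to $\kappa(\mathbf x,\mathbf x_i)$. Hence the conditional bias is at most $T^{-3}$.

For the variance, consider the deterministic matrix

$$\mathbf F_j=\sum_i\alpha_i\varphi_{\le j}(\mathbf x_i)\varphi_{>j}(\mathbf x_i)^\top.$$

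Its entries are distinct coordinates of $\sum_i\alpha_i\Phi(\mathbf x_i)$, so $\|\mathbf F_j\|_F\le\|h\|\le4$.

By induction, $\mathbf u_j=\mathbf A_j\varphi_{\le j}$, where $\mathbf A_1=\mathbf I$ and $\mathbf A_{j+1}=(\mathbf Q_j^\top\mathbf A_j)\otimes\mathbf I$. In particular, $\|\mathbf A_j\|\le1$, and the columns of $\mathbf Y_j$ are $\mathbf A_j\mathbf F_j\boldsymbol\xi_k$.

For a unit vector $\mathbf u$, let $\mathbf e=\mathbf A_j^\top\mathbf D_j\mathbf u$. Then $\|\mathbf e\|\le1$, and (5) gives $|\mathbf e^\top\mathbf F_j\boldsymbol\xi_k|\le1/T$ for every $k$. Since (4) is uniform in $\mathbf e$, it applies although $\mathbf e$ depends on the test vectors. We obtain $\|\mathbf F_j^\top\mathbf e\|\le3(Z_j+1/T)$, with $\mathbf E[Z_j^2]\le256/r_j$.

Now $\langle\mathbf w_{jk},\mathbf u\rangle=\sum_i\alpha_i'z_{jk}(\mathbf x_i)$, where $\alpha_i'=\alpha_i\langle\mathbf e,\varphi_{\le j}(\mathbf x_i)\rangle\in[-1,1]$. Its conditional second moment is

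$$\sum_{i,i'}\alpha_i'\alpha_{i'}'\kappa_{>j}(\mathbf x_i,\mathbf x_{i'})\le\|\mathbf F_j^\top\mathbf e\|^2+T^{-2}\le\beta_j:=9(Z_j+1/T)^2+T^{-2}.$$

The terms of (7) indexed by $(j,k)$ are conditionally independent. By (6), each has conditional second moment at most $2\Lambda^2\beta_j$ before division by $s_j$. So the conditional variance is at most $\sum_j2\Lambda^2\beta_j/s_j$. Finally, $\mathbf E[\beta_j]=O(1/r_j)$. □

By Chebyshev's inequality, there is an absolute constant $K_0$ for which

$$r_js_j\ge K_0L\Lambda^2T\log^2T\qquad(1\le j<L)\tag{8}$$

ensures error at most $\eta/(4\log T)$ with probability at least $4/5$. This gives (2), with room for rounding.

Finite precision costs only a factor $\tilde O(1)$. Both implementations below consist of $\tilde O(1)$ stages of matrix arithmetic and entrywise evaluation of exponentials, cosines and polynomials. Their only discontinuous step rounds an exact input to a grid. Outside an event of probability $o(1)$, on which the build is abandoned, all numbers have magnitude $2^{\tilde O(1)}$. Each stage then magnifies absolute errors by at most $2^{\tilde O(1)}$. Hence fixed-point numbers with $\tilde O(1)$ bits reproduce (7) to within $1/T$.

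### 3.1. Online Learning with Table Lookup (OLTL)

Let $b=1$ and $d\le C\log T$, where $C\ge1$ is a constant. Computing the $j$th sum of (7) directly costs $qr_{j-1}s_j$. We remove the factor $q$ by tabulating over a grid. We then let the ranks grow with $j$, so that $r_{j-1}s_j$ is polynomially smaller than the product $r_js_j$ in (8).

Fix a spacing $\mu\le1/4$. For a segment $\mathbf v$, let $\bar{\mathbf v}$ be its rounding toward zero onto $\mu\mathbb Z^m$. Define

$$\boldsymbol\chi_{\mathbf a}(\bar{\mathbf v})=\frac{\partial^{\mathbf a}\varphi(\bar{\mathbf v})}{2^{|\mathbf a|}\,\mathbf a!}.$$

Differentiating the kernel in both arguments gives $\|\partial^{\mathbf a}\Phi\|^2=\prod_i(2a_i-1)!!\le2^{|\mathbf a|}\mathbf a!$. Therefore $\|\boldsymbol\chi_{\mathbf a}\|\le1$.

Draw $a_1,\dots,a_m$ independently, with $\Pr(a_i=l)=(1-2\mu)(2\mu)^l$ for $l\ge0$. Put

$$\hat\varphi(\mathbf v)=\Lambda\Big(\frac{\mathbf v-\bar{\mathbf v}}\mu\Big)^{\mathbf a}\boldsymbol\chi_{\mathbf a}(\bar{\mathbf v}),\qquad\Lambda=(1-2\mu)^{-m}.\tag{9}$$

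Its norm is at most $\Lambda$. Its expectation is the Taylor series of the entire function $\varphi$ around $\bar{\mathbf v}$. Thus (6) holds.

OLTL draws one multi-index $\mathbf a_{jk}$ for each pair $(j,k)$ at build time. Once it is drawn, the vector (9) depends on the query only through a grid point and a scalar factor. For each grid point $\bar{\mathbf v}$, we store

$$\big(\mathbf I\otimes\boldsymbol\chi_{\mathbf a_{jk}}(\bar{\mathbf v})\big)^\top\mathbf w_{jk}\in\mathbb R^{r_{j-1}}.\tag{10}$$

The $(j,k)$ term of (7) then needs one table entry and its inner product with $\boldsymbol\psi_{j-1}(\mathbf x)$. This takes time $\tilde O(r_{j-1})$.

We now choose the parameters. For a small absolute constant $c_0>0$, set

$$\delta=\frac{c_0}{\log(2C\Delta)},\qquad m=\lfloor\delta\log T\rfloor,\qquad L=\Big\lceil\frac{2C}\delta\Big\rceil,\qquad c=\frac\delta{30C},\qquad r_j=\lceil T^{cj}\rceil.$$

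Let $\mu$ be the largest power of two not exceeding $1/(720C)$. Let $s_j$ be the least integer satisfying (8). Then $Lm\ge d$, $r_j\le2T^{0.1}$, and $\Lambda^2\le2^{12\mu m}\le T^{c/2}$. Consequently,

$$r_{j-1}s_j=\tilde O\big(\Lambda^2T\,r_{j-1}/r_j\big)=\tilde O(T^{1-c/2}).\tag{11}$$

The grid has at most $(3\Delta/\mu)^m\le T^{\delta\log(4320C\Delta)}$ points. Also $m+p\le(3\delta\Delta^2+5)\log T$, so

$$q\le\big(e(m+p)/m\big)^m\le T^{\delta\log(e(3\Delta^2+5/\delta))}.$$

For small enough $c_0$, both quantities are at most $T^{0.1}$. With probability $1-o(1)$, every entry of every $\mathbf a_{jk}$ is at most $3\log T$. Each $\boldsymbol\chi_{\mathbf a_{jk}}(\bar{\mathbf v})$ can then be computed in time $\tilde O(q)$.

Take $P=\lceil T^{0.7}\rceil$. For $n\ge P$, the costs are as follows.

(i) Steps 1 and 2 of Algorithm 2, together with the vectors $\mathbf D_j\mathbf u_j(\mathbf x_i)$ and $\mathbf w_L$, cost $\tilde O(nT^{0.3}+T^{0.4})$.

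(ii) The values $z_{jk}(\mathbf x_i)$ cost $\tilde O(ns_j)$.

(iii) The vectors $\mathbf w_{jk}$ are the columns of a product of a $qr_{j-1}\times n$ matrix and an $n\times s_j$ matrix. Here $qr_{j-1}\le2T^{0.2}\le P^{0.32}$ and $n,s_j\ge P$. Cutting the second matrix into $P\times P$ tiles and using (1) gives time $\tilde O(ns_jT^{c/12})$.

(iv) The tables (10) cost $\tilde O(T^{0.1}qr_{j-1}s_j)=\tilde O(T^{1.2})=\tilde O(nT^{0.5})$.

(v) A query costs $\tilde O(T^{0.3})$ for the vectors $\boldsymbol\psi_j(\mathbf x)$, and $\tilde O(\sum_jr_{j-1}s_j)$ for the sums.

By (11), this is a $(P,\tilde O(T^{1-5c/12}))$-evaluator. Lemma 1 now gives the following bound, with $c'=c/3$.

**Theorem 2.** *Fix $C,\Delta\ge1$, and let the instances lie in $[-\Delta,\Delta]^d$ with $d\le C\log T$. In the standard protocol, against any adaptive adversary, OLTL has regret $O(\sqrt T)$ both in expectation and with probability at least $1-1/T$. Its time per round is*

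$$O(T^{1-c'}),\qquad c'=\Theta\Big(\frac1{C\log(2C\Delta)}\Big).$$

### 3.2. Online Learning with Block Evaluation (OLBE)

In higher dimension the saving from the tables disappears. However, when $b\le\sqrt T$ instances arrive together, they can share the work of reading the compressed function.

Take $m=1$, $L=d$ and $\hat\varphi_{jk}=\varphi$, so that $q=\tilde O(1)$ and $\Lambda=1$. Set all $r_j$ and $s_j$ equal to the least integer $r$ satisfying (8). Then $\sqrt T\le r=\tilde O(\sqrt T)$. Let $P=r$.

The inner products with test vectors and the Fourier features cost $\tilde O(r)$ per instance. The rest of Algorithm 2, including (5), consists of $\tilde O(n/r)$ products of $r\times r$ matrices. Each takes time $\tilde O((r/b)\mathsf M(r,b))$.

To evaluate a block, arrange the vectors $\mathbf u_j(\mathbf x)$ as the $b$ columns of a matrix. Multiply this matrix by $\mathbf Q_j^\top$ and by $[\mathbf w_{j1},\dots,\mathbf w_{jr}]^\top$. Over all $j$, this takes time $\tilde O(\mathsf M(r,b))$ and gives all the inner products in (7).

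Since $\mathsf M(r,b)/b=\Omega(r)$, we have an $(r,\tilde O(\mathsf M(r,b)/b))$-evaluator. Tiling gives $\mathsf M(r,b)=\tilde O(\mathsf M(\lceil\sqrt T\rceil,b))$. Combining this with Lemma 1 and (1) yields the next result.

**Theorem 3.** *Let the instances lie in $[-\Delta,\Delta]^d$ and arrive in blocks of length $b\le\sqrt T$. OLBE has the regret guarantee of Theorem 2, with time $\tilde O(\mathsf M(\lceil\sqrt T\rceil,b)/b)$ per round. In particular, for every $\epsilon>0$, this time is*

(i) *$\tilde O(T^{1+\epsilon}/b)$ if $b\le T^{0.16}$;*

(ii) *$\tilde O(T^{(\omega-1)/2+\epsilon})$ if $b=\lfloor\sqrt T\rfloor$.*

### 3.3. Discussion

Both algorithms can trade regret for time. Running a fresh copy every $T'=\Theta(T^{1-\gamma})$ rounds gives expected regret $O(T/\sqrt{T'})=O(T^{(1+\gamma)/2})$, and replaces $T$ by $T'$ in the time bounds. In logarithmic dimension, OLTL is therefore polynomially faster than OLRU at every point of the latter's trade-off.

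The exponent in Theorem 3(ii) is below $0.686$ for small $\epsilon$. The bound $\omega\le9/4$ in a recent preprint (OpenAI, 2026) lowers it to $5/8+\epsilon$. If $\omega=2$, it becomes $1/2+\epsilon$, which is essentially the time that OLRD aimed for.

## 4. Lower bounds

Both lower bounds use the absolute loss and independent, identically distributed examples.

### 4.1. Learners that scan their state

Suppose that, before each block, the learner computes a bit string from the past in an arbitrary way. Suppose also that its predictions in the block are determined by this string, its random seed, the round number, and what is revealed within the block. We say that it has *working set* $M$ if the expected length of the string, averaged over rounds, is at most the integer $M$.

A *scanning* learner reads the whole string in each block. Time $\tau$ per round then gives $M=\tilde O(b\tau)$. Finite-precision budget, Nyström and random Fourier methods are scanning, and so is OLBE.

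**Proposition 2.** *Let $d\ge6\log T$ and $2(2M+b)\le T$. For every learner with working set $M$, some fixed sequence gives $\mathbf E[R_T]\ge T/(20\sqrt{2M+b})$.*

**Proof.** Let $N=2(2M+b)$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}\le1/T$ of $\{\pm1\}^d$. A greedy choice thus gives points $\mathbf z_1,\dots,\mathbf z_N$ at pairwise Hamming distance at least $d/4$. Their off-diagonal kernel values are at most $e^{-d/2}\le T^{-4}$, so their Gram matrix dominates $\mathbf I/2$. Hence, for any signs $\sigma_i$, some $f\in\mathcal F$ has $f(\mathbf z_i)=\sigma_i/\sqrt{2N}$ for all $i$.

Draw the signs uniformly. In round $t$, present $\mathbf z_{I_t}$ for an independent uniform index $I_t$, with loss $|\hat y-f(\mathbf z_{I_t})|$. Let $e_t$ be the probability that $\operatorname{sign}(\hat y_t)\ne\sigma_{I_t}$, where $\operatorname{sign}(0)=1$. Let $M_t$ be the expected length of the current string.

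Condition on the seed and on all indices other than $I_t$. The string and the earlier labels in the block form a message that does not depend on $I_t$. Its conditional entropy is at most $2M_t+b$, since a string of length $l$ has a prefix-free encoding of length $2l+1$. The message determines a guess for every $\sigma_i$.

Let $H_2$ be the binary entropy. Fano's inequality and concavity give $N(1-H_2(e_t))\le2M_t+b$. Averaging over $t$, the mean error $\bar e$ satisfies $H_2(\bar e)\ge\frac12$, so $\bar e\ge0.11$. Each error costs at least $1/\sqrt{2N}$, whereas $f$ has zero loss. □

Thus, for $d\ge6\log T$, the speed of OLTL depends essentially on choosing which memory cells to read after seeing the instance.

The same points show why Theorem 3 of He and Kwok (2014) fails. Take $N=2B$. A function in $\mathcal F$ spanned by $B$ of the points nearly vanishes on the others, so OLRD has regret $\Omega(T/\sqrt B)$. The gap in that proof is the approximate projection, which can increase the distance to the competitor.

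### 4.2. Arbitrary learners

In the *planted neighbor problem* with correlation $\rho\in(0,1)$, we preprocess $N$ independent uniform points $\mathbf z_i\in\{\pm1\}^{\lceil\log^2N\rceil}$. A query $\mathbf x$ is formed by choosing a uniform index $I$ and flipping each coordinate of $\mathbf z_I$ independently with probability $(1-\rho)/2$. The task is to return $I$.

**Hypothesis 1.** *For all $c>0$ and $A\ge1$, there is $\rho>0$ for which no randomized algorithm solves the planted neighbor problem with probability $2/3$, preprocessing time $O(N^A)$ and query time $O(N^{1-c})$.*

This is the standard random instance of approximate nearest neighbor search. For data structures in the list-of-points model, which covers the known hashing methods, space $N^{1+u}$ and query time $N^v$ require $\sqrt v+\rho\sqrt u\ge\sqrt{1-\rho^2}$ (Andoni, Laarhoven, Razenshteyn, & Waingarten, 2017). Hence $v\to1$ as $\rho\to0$. Hypothesis 1 extends only this limiting statement to all algorithms. It is unproved, and we do not know how to derive it from a standard worst-case conjecture. The following reduction is unconditional.

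**Theorem 4.** *Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1-\gamma)$. Let $d=T^{o(1)}$ with $d/\log T\to\infty$, and let $b$ be any block length. Suppose that a learner on $[-1,1]^d$ has expected regret $O(T^{(1+\gamma)/2})$ and expected time $\tau=O(T^{1-\gamma-\epsilon}/b)$ per round on every fixed sequence with absolute losses. Then, for every $\rho\in(0,1)$, the planted neighbor problem can be solved with probability $1-o(1)$, preprocessing time $O(N^{5/(1-\gamma)})$ and query time $O(N^{1-\epsilon^2/2})$. In particular, Hypothesis 1 is then false.*

**Proof.** Let $T=\lceil N^{(1+\epsilon)/(1-\gamma)}\rceil$. Keep the first $D=\min\{d,\lceil\log^2N\rceil\}$ coordinates of all points, and pad with zeros when passing them to the learner. Note that $D/\log N\to\infty$.

We recover each of the $\lceil\log N\rceil$ bits of $I$ separately, with failure probability $O(1/\log^2N)$. Fix a bit position, and let $\sigma_i\in\{\pm1\}$ encode that bit of $i$.

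*Encoding the answer.* Let $k$ be the least odd integer with

$$k\ge\frac{2\log N}{\log(\rho^2D/(4\log N))}.$$

Then $k=o(\log N)$, and $(\rho^2D/(4k))^k\ge N^2$ for large $N$. Define

$$F(\mathbf x)=\sum_{i=1}^N\sigma_i\big(\langle\mathbf x,\mathbf z_i\rangle/D\big)^k.$$

By Hoeffding's inequality, $\langle\mathbf x,\mathbf z_I\rangle/D\ge\rho/2$ except with probability $e^{-\rho^2D/8}$.

Given $I$ and $\mathbf x$, the other terms are independent. They have mean zero because $k$ is odd. Their total variance is at most

$$N(2k-1)!!/D^k\le N(k/D)^k\le(\rho/2)^{2k}/N.$$

By Chebyshev's inequality, with probability $1-O(1/N)$,

$$\sigma_IF(\mathbf x)\ge\tfrac12(\rho/2)^k.\tag{12}$$

*Placing it in the RKHS.* Choose a power of two $\lambda\le1$ with $k/4<\lambda^2D\le k$. Let $\Phi_k$ be the part of $\Phi$ with $|\mathbf a|=k$. For $\mathbf x,\mathbf z\in\{\pm1\}^D$,

$$\langle\Phi_k(\lambda\mathbf z),\Phi(\lambda\mathbf x)\rangle=\pi_k\big(\langle\mathbf x,\mathbf z\rangle/D\big)^k,\qquad\pi_k=e^{-\lambda^2D}\frac{(\lambda^2D)^k}{k!}\ge11^{-k}.$$

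Thus the weight vector $\pi_k^{-1}\sum_i\sigma_i\Phi_k(\lambda\mathbf z_i)$ defines a function $f$ with $f(\lambda\mathbf x)=F(\mathbf x)$. The cross terms in its squared norm have mean zero, so $\mathbf E\|f\|^2\le11^kN$.

Let $\zeta$ be the largest power of two with $\zeta^2\,11^kN\le1/\log^2N$. By Markov's inequality, $\zeta f\in\mathcal F$ except with probability $1/\log^2N$. Since $k=o(\log N)$, the scaled margin in (12) is

$$\tfrac12\zeta(\rho/2)^k=N^{-1/2-o(1)}.\tag{13}$$

*Using the learner as a data structure.* In preprocessing, draw $T$ independent queries $\mathbf x_t$. Form the sequence with instances $\lambda\mathbf x_t$ and losses $|\hat y-\zeta F(\mathbf x_t)|$. Choose a uniform round $t$, and run the learner up to the start of the block containing it.

Given the actual query $\mathbf x$, substitute it for $\mathbf x_t$ and continue the run until $\hat y_t$ is produced. This uses only labels of earlier rounds. Return $\operatorname{sign}(\hat y_t)$ and undo the changes to memory.

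Conditionally on the points $\mathbf z_i$, the substitution leaves the distribution of the run unchanged. If $\zeta f\in\mathcal F$, the competitor has zero loss. The regret bound then gives

$$\mathbf E|\hat y_t-\zeta F(\mathbf x)|=O(T^{-(1-\gamma)/2})=O(N^{-(1+\epsilon)/2}).$$

By Markov's inequality, this error is below the margin (13) except with probability $N^{-\epsilon/2+o(1)}$. Together with (12), this shows that the answer is $\sigma_I$ with the required probability.

*Time.* As $t$ is uniform, the expected time spent on its block is at most $b\tau=O(N^{1-\epsilon^2})$. Generating the labels and running the learner in preprocessing take expected time $\tilde O(TN+T\tau)=\tilde O(T^2)$. Stop either phase if it exceeds its bound by a factor $\log^2N$. This adds $O(1/\log^2N)$ to the failure probability. Summing over the bit positions gives the stated times, whose exponents do not depend on $\rho$. □

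Theorem 3, the trade-off of Section 3.3, Proposition 2 and Theorem 4 together determine the time exponent.

**Corollary 1.** *Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1-\gamma)$. Let $d=T^{o(1)}$ with $d/\log T\to\infty$, and let $b\le T^{0.16(1-\gamma)}$.*

(i) *Expected regret $O(T^{(1+\gamma)/2})$ is attainable in time $O(T^{1-\gamma+\epsilon}/b)$ per round.*

(ii) *No scanning learner attains it in time $O(T^{1-\gamma-\epsilon}/b)$. Under Hypothesis 1, no learner does.*

## 5. Related work

Online gradient descent with $B$ random features or Nyström points has regret $O(\sqrt T+T/\sqrt B)$ (Lu, Hoi, Wang, Zhao, & Liu, 2016), which is the trade-off of OLRU. Faster methods rely on a small effective dimension (Calandriello, Lazaric, & Valko, 2017; Jézéquel, Gaillard, & Rudi, 2019). Li and Liao (2023) ask whether nearly optimal regret is possible at cost $o(T)$, and answer positively for the square loss under eigenvalue decay.

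For the Gaussian kernel, Jézéquel et al. use a single truncated Taylor expansion, in the spirit of Greengard and Strain (1991). This is the case $L=1$ of Section 3, and costs $T^{o(1)}$ when $d=o(\log T)$. All these methods are scanning, so Proposition 2 prevents them from reaching Theorem 2 when $d\ge6\log T$.

Earlier lower bounds restrict the stored examples (Dekel et al., 2008; Li & Liao, 2022) or the access to the kernel matrix (Cesa-Bianchi, Mansour, & Shamir, 2015). Proposition 2 is an information-theoretic form of the familiar argument with orthogonal instances. Backurs, Indyk, and Schmidt (2017) give conditional lower bounds for unrestricted algorithms, but for batch problems at very high precision. To our knowledge, Theorem 4 is the first such bound at the precision that regret requires.

Fast kernel summation has mostly been studied for density estimation (Charikar, Kapralov, Nouri, & Siminelakis, 2020; Mahabadi, Silwal, & Wagner, 2026; Wagner, 2026). The query times in these works grow at least as the inverse square of the accuracy, which means linear time at accuracy $T^{-1/2}$. Indyk, Kapralov, Sheth, and Wagner (2025) treat signed weights offline, under a sparsity assumption on the kernel matrix. An exponent of the same form as in Theorem 2 arises in range searching in dimension $C\log N$ (Chan, 2017).

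Several of our tools come from earlier work.

- Steps 1 and 2 of Algorithm 2 follow randomized tensor-train rounding (Al Daas et al., 2023).
- The test vectors are tensor-train sketches (Ahle et al., 2020; Cazeaux, Dupuy, & Figueroa Justiniano, 2026; Rakhshan & Rabusseau, 2020), and (4) is a small-ball argument (Mendelson, 2015).
- Treating leading directions exactly and sampling the remainder is the principle of Hutch++ (Meyer, Musco, Musco, & Woodruff, 2021).
- The polynomial $F$ uses the powering and aggregation of Valiant (2015). He finds planted correlations offline by fast matrix multiplication, which parallels the role of blocks here.

## 6. Conclusion

For the Gaussian kernel on a cube of constant side, optimal regret can require linear memory without requiring linear time. In dimension $O(\log T)$, a nearly unbiased compression combined with table lookup gives polynomially sublinear amortized time. In higher dimension, and under Hypothesis 1, the time exponent of random updating is optimal among all learners, and seeing $b\le T^{0.16}$ instances at once saves essentially a factor $b$.

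Three questions remain open: the best dependence of the exponent in Theorem 2 on $C$, its extension to unbounded domains, and whether Theorem 4 can be based on a standard worst-case conjecture.
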